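# Strong equilibria in the Loewner order: an exact and undecidable solvability criterion for finite-horizon linear-quadratic games

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear feedback Nash equilibrium of a linear-quadratic differential game is a strong solution of a vector equilibrium problem ordered by the positive semidefinite cone. We consider finite-horizon games with continuous coefficients and nonnegative costs, whose cross control weights are bounded by a given positive matrix $r$. We prove that all such games have a strong solution if and only if $r$ satisfies a trace inequality. For two players the criterion is $r_{12}r_{21}\le 9$. For symmetric $r$ and at most four players it is the copositivity of $(2-r_{ij})$. As an application, we show that the criterion is undecidable when the number of players is part of the input.

**Keywords** Strong vector equilibrium problem · Loewner order · Coupled Riccati equations · Copositive matrix · Undecidability

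## 1 Introduction and preliminaries

Let $Z$ be a topological vector space ordered by a closed convex pointed cone $C$. In the symmetric strong vector quasi-equilibrium problem of Gong (2007), two players have $Z$-valued costs, and each seeks a feasible strategy whose cost is *least* in this order. Gong proved solvability for compact convex strategy sets, continuous constraints with nonempty closed convex values, and continuous costs that are properly quasi-convex in the player's own variable. The last condition, due to Ferro (1989), says that the value at each point of a segment is dominated by the value at one of its ends.

This condition is essentially scalar. Suppose that a properly quasi-convex map $h$ is differentiable at an interior point $x$. Short segments centred at $x$ show that the range of $h'(x)$ lies in $C\cup(-C)$. Since a punctured plane is connected, this range has dimension at most one. So it remains to understand when strong solutions exist for costs that are truly vector-valued. We answer this question for a classical family in which strong solutions are the standard solution concept, the games of Starr and Ho (1969).

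Throughout, symmetric and Hermitian matrices are ordered by the positive semidefinite cone. Let $N\ge2$ and $T>0$. Let $A,B_i,Q_i,R_{ij}$, $1\le i,j\le N$, be continuous real matrix functions on $[0,T]$ with $Q_i\ge0$, $R_{ij}\ge0$ and $R_{ii}>0$, and let $F_i\ge0$. Player $i$ chooses a continuous matrix function $K_i$, without constraint. The state $x(t)\in\mathbb R^n$ obeys
$$\dot x=Ax+\sum_jB_ju_j,\qquad u_j=-K_jx,\qquad x(0)=x_0 .$$
The cost of player $i$ is the symmetric matrix $f_i(K)$ defined by
$$x_0^\top f_i(K)x_0=x(T)^\top F_ix(T)+\int_0^T\Big(x^\top Q_ix+\sum_ju_j^\top R_{ij}u_j\Big)dt .$$
We call $\bar K$ a *strong solution* if
$$f_i(\bar K)\le f_i(K_i,\bar K_{-i})\quad\text{for all } i \text{ and all } K_i. \tag{1.1}$$
For $N=2$ this is Gong's problem with constant constraints. The costs need not be properly quasi-convex. For instance, if $A=Q_1=0$ and $B_1=F_1=I$, the derivative of $f_1$ with respect to $K_1$ at $K=0$ maps onto all symmetric matrices.

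Put $A_K=A-\sum_jB_jK_j$. In the reversed time $s=T-t$, the coupled Riccati equations are
$$P_i'=A_K^\top P_i+P_iA_K+Q_i+\sum_jK_j^\top R_{ij}K_j,\quad P_i(0)=F_i,\quad K_j=R_{jj}^{-1}B_j^\top P_j. \tag{1.2}$$
The following fact is classical (see Starr and Ho 1969; Lukes 1971).

**Lemma 1.1** *A strong solution exists if and only if (1.2) has a solution on $[0,T]$. It is then unique.*

*Proof* Fix $K$ and let $P_i(t)$ be the matrix of player $i$'s remaining cost at time $t$. In reversed time it solves the differential equation in (1.2) for this $K$. Put $D=R_{ii}K_i-B_i^\top P_i$. Replace $K_i$ by $K_i+\Delta$, and let $\Phi$ be the new fundamental matrix of the state equation. Differentiating $\Phi^\top P_i\Phi$ gives
$$f_i(K_i+\Delta,K_{-i})-f_i(K)=\int_0^T\Phi^\top\big(\Delta^\top D+D^\top\Delta+\Delta^\top R_{ii}\Delta\big)\Phi\,dt .$$
This is positive semidefinite if $D\equiv0$. Otherwise it has negative trace for $\Delta=-R_{ii}^{-1}D$. Hence (1.1) is equivalent to (1.2), whose right-hand side is locally Lipschitz in $P$. □

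Solutions of (1.2) may escape in finite time. Papavassilopoulos and Cruz (1979) and Freiling et al. (1996) gave sufficient conditions that exclude this. More recently, Cirant and Redaelli (2024), Hu et al. (2024) and Redaelli (2026) treated many-player games under smallness, symmetry or monotonicity assumptions. We seek a condition on the control weights that is both necessary and sufficient.

**Definition 1.1** *A weight matrix is a real $N\times N$ matrix $r$ with $r_{ij}>0$ and $r_{ii}=1$. A game is of type $r$ if $R_{ij}(t)\le r_{ij}R_{jj}(t)$ for all $i,j,t$. We call $r$ solvable if every game of type $r$, with any horizon and any state and control dimensions, has a strong solution.*

For matrices $U_1,\dots,U_N$ write $(rU)_i=\sum_jr_{ij}U_j$. We say that $r$ satisfies the *trace condition* if
$$\sum_{i=1}^N\operatorname{tr}\big[(L^\top U_i+U_iL)\,(rU)_i^{-1}\big]\ \ge\ \operatorname{tr}L \tag{1.3}$$
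for every $d\ge1$ and all real $d\times d$ matrices $L,U_1,\dots,U_N$ with $U_i>0$ and $L^\top U_i+U_iL\ge0$. For $d=1$ this is the Nesbitt-type inequality $\sum_iu_i/(ru)_i\ge\frac12$.

Our main theorem states that $r$ is solvable exactly when it satisfies the trace condition. We study this condition in Sect. 2. In Sect. 3 we prove the theorem and derive its explicit forms. In Sect. 4 we use the theorem MIP\*=RE of Ji et al. (2020) to show that no algorithm decides the condition for all $N$.

## 2 The trace condition

This section characterizes the trace condition by means of paths, and gives a sufficient condition for it when $r$ is symmetric. Put $r_*=\min r_{ij}$.

**Definition 2.1** *An increasing path of size $d$ is a continuous, piecewise $C^1$ family $V=(V_1,\dots,V_N)$ of real $d\times d$ matrices on an interval $[a,b]$, with $V_i>0$ and $V_i'\ge0$. Its length is*
$$\ell(V)=\int_a^b\sum_i\operatorname{tr}\big[(rV)_i^{-1}V_i'\big]\,d\theta .$$
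*It is balanced, from $W_0$ to $W_1$, if $V_i(a)=W_0$ and $V_i(b)=W_1$ for all $i$.*

The length is invariant under increasing reparametrizations and under congruences $V_i\mapsto h^\top V_ih$.

Any increasing path can be prolonged by moving each $V_i(b)$ linearly to $W=\sum_jV_j(b)$ in unit time. We call this its *completion*. On the added piece $0\le V_i'\le W$ and $(rV)_i\ge r_*W$. Thus completion adds at most $Nd/r_*$ to the length.

**Lemma 2.1** *A weight matrix satisfies the trace condition if and only if every balanced increasing path, of every size, satisfies*
$$\log\det W_1-\log\det W_0\le2\ell(V). \tag{2.1}$$

*Proof* Assume the trace condition. We turn a path into a stationary object on a space of functions of time, a device familiar from Howland (1974).

We may suppose that $[a,b]=[0,1]$ and $W_0=I$. Put $\Lambda=\frac12\log W_1$ and
$$U_i(\theta)=e^{-\theta\Lambda}V_ie^{-\theta\Lambda},\qquad G_i(\theta)=e^{-\theta\Lambda}V_i'e^{-\theta\Lambda}=U_i'+\Lambda U_i+U_i\Lambda\ge0 .$$
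Then $U_i(0)=U_i(1)=I$. With $Y_i=(rU)_i^{-1}$ we have $\ell(V)=\sum_i\int_0^1\operatorname{tr}(G_iY_i)$.

Let $\mathcal H_k\subset L^2([0,1];\mathbb R^d)$ be the space of $1$-periodic trigonometric polynomials of degree at most $k$. For a symmetric matrix function $M$, define the symmetric operator $[M]$ on $\mathcal H_k$ by $\langle\varphi,[M]\psi\rangle=\int_0^1\varphi^\top M\psi$. Define $L$ on $\mathcal H_k$ by $L\varphi=\Lambda\varphi-\varphi'$.

Differentiation is skew-symmetric, so $\operatorname{tr}L=(2k+1)\operatorname{tr}\Lambda$. We have $[U_i]>0$, and integration by parts gives
$$L^\top[U_i]+[U_i]L=[G_i]\ge0 .$$
Moreover $[M]^{-1}\le[M^{-1}]$ for continuous $M>0$, because
$$\langle\varphi,[M]^{-1}\varphi\rangle=\max_{\psi\in\mathcal H_k}\int_0^1(2\varphi^\top\psi-\psi^\top M\psi)\le\int_0^1\varphi^\top M^{-1}\varphi .$$
Apply (1.3) in an orthonormal basis of $\mathcal H_k$. Writing $D_k$ for the Dirichlet kernel, we get
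$$\operatorname{tr}\Lambda\le\sum_i\frac{\operatorname{tr}([G_i][Y_i])}{2k+1}
=\sum_i\int_0^1\!\!\int_0^1\frac{D_k(\theta-\eta)^2}{2k+1}\operatorname{tr}\big(G_i(\theta)Y_i(\eta)\big)\,d\eta\,d\theta .$$
Here $D_k^2/(2k+1)$ is a Fejér kernel, and $Y_i$ is continuous and periodic. Hence the right-hand side tends to $\ell(V)$ as $k\to\infty$. This proves (2.1).

Conversely, suppose that the left-hand side of (1.3) equals $\operatorname{tr}L-\delta$ for some admissible $L,U_i$ and some $\delta>0$. The path
$$V_i(\theta)=e^{\theta L^\top}U_ie^{\theta L},\qquad 0\le\theta\le b,$$
is increasing and has length $b(\operatorname{tr}L-\delta)$. Choose $\varepsilon>0$ with $\varepsilon I\le U_i$ for all $i$. Precede the path by the segments from $\varepsilon I$ to $U_i$, and complete it. The resulting balanced path has
$$\log\det W_1=2b\operatorname{tr}L+\log\det\sum_jU_j,$$
and its length is $b(\operatorname{tr}L-\delta)+O(1)$ as $b\to\infty$. It violates (2.1) for large $b$. □

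The matrices $(\operatorname{tr}X_iX_j)$ with all $X_i\ge0$ form the completely positive semidefinite cone of Laurent and Piovesan (2015). The hypothesis of the next lemma says that $(2-r_{ij})$ belongs to its dual cone.

**Lemma 2.2** *Assume that $r$ is a symmetric weight matrix and that*
$$\sum_{i,j}(2-r_{ij})\operatorname{tr}(X_iX_j)\ge0 \tag{2.2}$$
*for all Hermitian matrices $X_1,\dots,X_N\ge0$ of any common size. Then $r$ satisfies the trace condition.*

*Proof* Let $L,U_i$ be as in (1.3), and put $G_i=L^\top U_i+U_iL$. The substitution $U_i\mapsto h^\top U_ih$, $L\mapsto h^{-1}Lh$ preserves both sides of (1.3), so we may assume $\sum_iU_i=I$. Replacing $L$ by $L+\varepsilon I$ and letting $\varepsilon\downarrow0$ at the end, we may also assume $L+L^\top>0$.

Put $c_{ij}=\operatorname{tr}(G_iU_j)$, so that $\sum_{i,j}c_{ij}=2\operatorname{tr}L$. Since $M^{-1}\ge I-M/4$ for every $M>0$,
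$$\sum_i\operatorname{tr}\big[G_i(rU)_i^{-1}\big]\ge\sum_{i,j}\Big(1-\frac{r_{ij}}4\Big)c_{ij}
=\operatorname{tr}L+\frac18\sum_{i,j}(2-r_{ij})(c_{ij}+c_{ji}). \tag{2.3}$$

Let $\Phi(t)=e^{-tL}$ for $t\ge0$ and $\Phi(t)=e^{tL^\top}$ for $t<0$. From $U_j=\int_0^\infty e^{-tL^\top}G_je^{-tL}dt$ we obtain
$$c_{ij}+c_{ji}=\int_{\mathbb R}\operatorname{tr}\big(G_i\Phi^\top G_j\Phi\big)\,dt .$$
The Fourier transform of $\Phi$ is
$$W(\omega)=(L+\mathrm i\omega)^{-1}+(L^\top-\mathrm i\omega)^{-1}=(L+\mathrm i\omega)^{-1}(L+L^\top)(L^\top-\mathrm i\omega)^{-1}>0 .$$
Put $X_i(\omega)=W^{1/2}G_iW^{1/2}\ge0$. Plancherel's theorem gives
$$c_{ij}+c_{ji}=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\big(X_i(\omega)X_j(\omega)\big)\,d\omega .$$
By (2.2), the last sum in (2.3) is nonnegative. □

## 3 Main result

We now identify the solvable weight matrices.

**Theorem 3.1** *Let $r$ be a weight matrix, not necessarily symmetric. The following are equivalent:*

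(i) *every game of type $r$ has a strong solution;*

(ii) *$r$ satisfies the trace condition.*

*Proof* Steps (I)–(III) show that (ii) implies (i), and steps (IV)–(V) show the converse.

(I) *Comparison matrices.* Assume (ii) and fix a game of type $r$. Let $P$ be the maximal solution of (1.2) within $[0,T]$. By Lemma 1.1 it suffices to bound $P$ on its interval of existence. Below, $c_1,c_2$ depend only on the game and on $r$.

Put $S_j=B_jR_{jj}^{-1}B_j^\top$. Then $A_K=A-\sum_jS_jP_j$ and $K_j^\top R_{jj}K_j=P_jS_jP_j$. Let $g'=gA_K$ with $g(0)=I$. For matrix functions $X$ and $M$,
$$X'=A_K^\top X+XA_K+M\iff(g^{-\top}Xg^{-1})'=g^{-\top}Mg^{-1}. \tag{3.1}$$
So the solution $X$ depends monotonically on $X(0)$ and $M$.

Choose $q>0$ with $Q_i\le qI$ and $F_i\le qI$ for all $i$. Define $U_j>0$ by
$$U_j'=A_K^\top U_j+U_jA_K+qI+P_jS_jP_j,\qquad U_j(0)=qI .$$
Since the game is of type $r$, (3.1) yields
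$$0\le P_i\le(rU)_i. \tag{3.2}$$

(II) *A lower bound.* Let $W=\sum_jU_j$. Completing squares, we have
$$W'=A^\top W+WA+NqI+\sum_j(P_j-W)S_j(P_j-W)-\sum_jWS_jW .$$
Therefore
$$(\operatorname{tr}W^{-1})'\le2\|A\|\operatorname{tr}W^{-1}+\sum_j\operatorname{tr}S_j .$$
By Gronwall's inequality, $\operatorname{tr}W^{-1}\le c_1$.

(III) *An upper bound.* By (3.1), $V_j=g^{-\top}U_jg^{-1}$ is an increasing path on $[0,s]$ whose components all start at $qI$. Put $\tau=\sum_j\operatorname{tr}(S_jP_j)$. From (3.2) we get $P_i(rU)_i^{-1}P_i\le P_i$, and we also have $(rU)_i\ge r_*W$. Hence
$$\ell(V)=\int_0^s\sum_i\operatorname{tr}\big[(rU)_i^{-1}(qI+P_iS_iP_i)\big]\le c_2+\int_0^s\tau .$$
Liouville's formula gives
$$\log\det\sum_jV_j(s)=\log\det W(s)-2\int_0^s\operatorname{tr}A+2\int_0^s\tau .$$
Apply Lemma 2.1 to the completion of $V$. The integrals of $\tau$ cancel, leaving
$$\log\det W(s)\le n\log q+2\int_0^s\operatorname{tr}A+2c_2+\frac{2Nn}{r_*}.$$
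By (II), the eigenvalues of $W$ are bounded away from zero. Thus $W$ is bounded, and by (3.2) so is $P$. This proves (i).

(IV) *A game that increases the determinant.* Assume that (ii) fails. By Lemma 2.1 there is a balanced increasing path $V$ on $[0,1]$, of some size $n$, from $I$ to $W_1$, with $\log\det W_1>2\ell(V)$. After reparametrization, $V$ is $C^1$ and $V'$ vanishes at both ends. Define
$$g'=-\sum_j(rV)_j^{-1}V_j'\,g,\quad g(0)=I,\qquad P_i=g^\top(rV)_i\,g,\qquad S_j=P_j^{-1}g^\top V_j'\,gP_j^{-1}.$$
Then $S_j\ge0$ and $\sum_jS_jP_j=-g^{-1}g'$. Consequently
$$P_i'=\sum_j\big(r_{ij}P_jS_jP_j-P_jS_jP_i-P_iS_jP_j\big). \tag{3.3}$$
This is the system (1.2) for $A=Q_i=0$, $B_j=S_j^{1/2}$ and $R_{ij}=r_{ij}I$.

Put $\sigma_i=\sum_jr_{ij}$. We have $P_i(0)=\sigma_iI$ and $P_i(1)=\sigma_iH$, where $H=g(1)^\top W_1g(1)$. Since $\det g(1)=e^{-\ell(V)}$, the number $\lambda=\det H$ exceeds $1$.

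(V) *Escape in finite time.* For $X,Y>0$, write $X\to Y$ if there are continuous $S_j\ge0$ on a compact interval, vanishing at its ends, for which (3.3) carries $(\sigma_iX)_i$ to $(\sigma_iY)_i$. This relation is transitive. It is invariant under congruence, as the substitution $P_i\mapsto h^\top P_ih$, $S_j\mapsto h^{-1}S_jh^{-\top}$ shows.

By (IV), $I\to H$. Let $H_1,\dots,H_n$ be the diagonal matrices formed by the cyclic permutations of the eigenvalues of $H$. Orthogonal congruences give $I\to H_m$. Congruence by $X^{1/2}$ then gives $X\to XH_m$ for every diagonal $X>0$. Hence
$$I\to H_1\cdots H_n=\lambda I .$$
Let $S_j,P_i$ realize this relation. By rescaling time and the $S_j$, we may take their interval to be $[0,1]$. For $k=0,1,2,\dots$, the functions
$$\lambda^{-k/2}S_j(\lambda^{k/2}s),\qquad\lambda^kP_i(\lambda^{k/2}s),\qquad0\le s\le\lambda^{-k/2},$$
satisfy (3.3) and realize $\lambda^kI\to\lambda^{k+1}I$.

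Concatenate these pieces. Their total duration $T=\sum_k\lambda^{-k/2}$ is finite, and the coefficients extend continuously to $[0,T]$ by $S_j(T)=0$. With $F_i=\sigma_iI$ we obtain a game of type $r$ whose Riccati solution is unbounded on $[0,T)$. By Lemma 1.1 it has no strong solution. □

The game constructed in (V) has time-dependent coefficients. In all the results below, the next lemma provides a counterexample with constant coefficients.

**Lemma 3.1** *Assume that there are real matrices $E_i\ge0$ and a number $\mu>2$ such that*
$$\sum_iE_i=I,\qquad(rE)_iE_i=\mu E_i\quad\text{for all } i .$$
*Then the game with $A=Q_i=0$, $B_i=E_i^{1/2}$, $R_{ij}=r_{ij}I$ and $F_i=(rE)_i$ has no strong solution when $T\ge1/(\mu(\mu-2))$.*

*Proof* Put $P_i=p(s)(rE)_i$. Then $\sum_jE_jP_j=\mu pI$ and $P_jE_jP_j=\mu^2p^2E_j$. So (3.3), with $S_j=E_j$, reduces to $p'=\mu(\mu-2)p^2$ with $p(0)=1$. This solution escapes at $s=1/(\mu(\mu-2))$. □

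Recall that a symmetric matrix $M$ is *copositive* if $y^\top My\ge0$ for every vector $y$ with nonnegative entries.

**Corollary 3.1** *Let $r$ be a weight matrix.*

(i) *If $r$ is symmetric and $N\le4$, then $r$ is solvable if and only if $(2-r_{ij})$ is copositive.*

(ii) *If $r_{ij}=\rho$ for all $i\ne j$, then $r$ is solvable if and only if $\rho\le(2N-1)/(N-1)$.*

(iii) *If $N=2$, then $r$ is solvable if and only if $r_{12}r_{21}\le9$.*

*In each case, if the condition fails, some game of type $r$ with $n=1$ and constant coefficients has no strong solution.*

*Proof* Let $r$ be symmetric and put $M=(2-r_{ij})$.

Suppose that $M$ is not copositive. Then the maximum $\mu$ of $y^\top ry$ over the standard simplex exceeds $2$. At a maximizer, $(ry)_i=\mu$ whenever $y_i>0$. Thus Lemma 3.1 applies with $E_i=y_i$.

Suppose instead that $M$ is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. The matrix $(\operatorname{tr}X_iX_j)$ has both of these properties, so (2.2) holds. By Lemma 2.2 and Theorem 3.1, $r$ is solvable.

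Every copositive matrix of order at most four is such a sum (Diananda 1962). This proves (i).

In case (ii), $M=(2-\rho)\mathbf 1\mathbf 1^\top+(\rho-1)I$. This matrix is entrywise nonnegative for $\rho\le1$, and positive semidefinite for $1\le\rho\le(2N-1)/(N-1)$. For larger $\rho$ we have $\mathbf 1^\top M\mathbf 1<0$.

For (iii), multiply the cost of player $i$ by $\alpha_i>0$. This leaves the strong solutions unchanged and replaces $r_{ij}$ by $\alpha_ir_{ij}/\alpha_j$. So we may replace both off-diagonal entries by $\sqrt{r_{12}r_{21}}$ and use (ii). □

## 4 Application

In this section we show that Corollary 3.1 has no algorithmic counterpart for arbitrary $N$.

A two-prover game consists of finite sets of questions and answers, a distribution on pairs of questions, and a rule that accepts or rejects the answers. We regard the question sets of the two provers as disjoint. Let $\mathcal X$ be their union, and let $\mathcal A$ be a common answer set. Let $\Omega$ be the set of rejected quadruples $(x,y,a,b)$ whose question pair $(x,y)$ has positive probability. In particular $x\ne y$ on $\Omega$.

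A *measurement* is a family $(E_a)_{a\in\mathcal A}$ of Hermitian matrices $E_a\ge0$ with sum $I$. Given a measurement $E^x$ on $\mathbb C^d$ for each $x\in\mathcal X$, put
$$\beta_{xy}(Y)=\sum_{(a,b):\,(x,y,a,b)\in\Omega}\operatorname{tr}\big(Y^*E^x_aYE^y_b\big).$$
This is a positive semidefinite quadratic form in the $d\times d$ matrix $Y$, and $\beta_{xy}(Y)\le\|Y\|_2^2$. Here $\|\cdot\|_p$ is the Schatten norm. If $\|Y\|_2=1$ and $(x,y)$ has positive probability, then $\beta_{xy}(Y)$ is the probability of rejection on $(x,y)$ when the provers share the state $\sum Y_{uv}\,e_u\otimes e_v$ and use $E^x$ and $(E^y)^\top$.

Ji et al. (2020, Sect. 12) compute from each Turing machine a two-prover game with two properties. If the machine halts on the empty tape, the game has a finite-dimensional projective consistent strategy of value one. Otherwise every finite-dimensional entangled strategy has value at most $\frac12$. Restricting the first strategy to the support of its state, we obtain the form that we use:

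(A) If the machine halts, there are measurements $\Pi^x$ on some $\mathbb C^d$, consisting of orthogonal projections, with $\Pi^x_a\Pi^y_b=0$ for all $(x,y,a,b)\in\Omega$.

(B) If it does not halt, then for every $d$, all measurements $E^x$ and every $Y$ with $\|Y\|_2=1$, some pair $(x,y)$ has $\beta_{xy}(Y)\ge\frac12$.

The graph used below is the usual graph of a two-prover game (see Mančinska et al. 2016). A related gap-preserving reduction to independent set games is due to Mančinska et al. (2025). The link between entangled strategies and the matrices $(\operatorname{tr}X_iX_j)$ appears in Laurent and Piovesan (2015) and Sikora and Varvitsiotis (2017).

**Theorem 4.1** *There is an algorithm that assigns to each Turing machine an integer $N$ and a symmetric rational $N\times N$ weight matrix $r$ such that*

(i) *if the machine halts on the empty tape, some game of type $r$ with constant coefficients has no strong solution;*

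(ii) *otherwise, every game of type $r$ has a strong solution.*

*Hence solvability of rational weight matrices of arbitrary order is undecidable, and it remains so if only games with constant coefficients are admitted.*

*Proof* Let $k=|\mathcal X|\ge2$. The players are the pairs $i=(x,a)\in\mathcal X\times\mathcal A$. Write $(x,a)\simeq(y,b)$ if $x=y$, or $(x,y,a,b)\in\Omega$, or $(y,x,b,a)\in\Omega$. Put
$$\delta=\frac1{256k^2},\qquad\rho=1+\frac1{1-1/k-\delta},\qquad
r_{ij}=\begin{cases}1,&i\simeq j,\\ \rho,&\text{otherwise.}\end{cases}$$

(I) Suppose that the machine halts. Take the projections in (A), regard them as real matrices on $\mathbb R^{2d}$, and put $E_{(x,a)}=\Pi^x_a/k$. Then $\sum_iE_i=I$ and $E_i^2=E_i/k$. Also $E_jE_i=0$ whenever $j\simeq i$ and $j\ne i$. Since
$$(rE)_i=\rho I-(\rho-1)\sum_{j\simeq i}E_j,$$
we get $(rE)_iE_i=\mu E_i$ with $\mu=1+(\rho-1)(1-1/k)>2$. Lemma 3.1 gives (i).

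(II) Suppose that the machine does not halt. We verify (2.2). By continuity and homogeneity we may assume that all $X_i>0$ and that $X=\sum_iX_i$ has $\|X\|_2=1$. Put $X_x=\sum_aX_{(x,a)}$. Then
$$\sum_{i\simeq j}\operatorname{tr}(X_iX_j)=\frac1k+e,\qquad
e=\sum_x\Big\|X_x-\frac Xk\Big\|_2^2+\sum_{\substack{(x,a)\simeq(y,b)\\x\ne y}}\operatorname{tr}\big(X_{(x,a)}X_{(y,b)}\big).$$
All terms of $e$ are nonnegative. We claim that $e>\delta$.

Put $\eta=(k^2e)^{1/4}$, $Z=X^{1/2}$ and $Z_x=(kX_x)^{1/2}$. Then $\|Z\|_4=1$. For positive semidefinite $M_1,M_2$ one has $\|M_1^{1/2}-M_2^{1/2}\|_4^2\le\|M_1-M_2\|_2$ (Bhatia 1997, Sect. X.1). Hence $\|Z_x-Z\|_4\le\eta$, and Hölder's inequality gives
$$\|Z_xZ_y-X\|_2\le2\eta+\eta^2 .$$
Consider the measurements $E^x_a=X_x^{-1/2}X_{(x,a)}X_x^{-1/2}$. Since $Z_xE^x_aZ_x=kX_{(x,a)}$, we have $\beta_{xy}(Z_xZ_y)\le k^2e=\eta^4$. The triangle inequality for the seminorm $\beta_{xy}^{1/2}$ now yields
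$$\beta_{xy}(X)^{1/2}\le2\eta+2\eta^2\quad\text{for all }x,y .$$
If $e\le\delta$, then $\eta\le\frac14$, so $\beta_{xy}(X)\le\frac{25}{64}$ for all $x,y$. This contradicts (B) and proves the claim. It follows that
$$\sum_{i,j}r_{ij}\operatorname{tr}(X_iX_j)=1+(\rho-1)\Big(1-\frac1k-e\Big)\le2 .$$
This is (2.2). Lemma 2.2 and Theorem 3.1 give (ii). □

**Corollary 4.1** *The rational weight matrices that are not solvable form a complete recursively enumerable set. No computable function of $r$ bounds the least size $d$ at which (1.3) fails.*

*Proof* For fixed $d$ and rational $r$, condition (1.3) is a first-order statement about real numbers, so it is decidable (Tarski 1951). By Theorem 3.1, searching over $d$ enumerates the matrices that are not solvable. Completeness follows from Theorem 4.1. A computable bound on $d$ would make solvability decidable. □

We end with explicit weights for which copositivity is not sufficient, and for which games with scalar state do not reveal the failure.

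*Example 4.1* Cabello et al. (1996) exhibit 18 unit vectors $z_i\in\mathbb R^4$ and nine orthonormal bases formed from them, such that each vector belongs to exactly two of the bases. Write $i\simeq j$ if $z_i$ and $z_j$ belong to a common one of these bases. Put $r_{ij}=1$ if $i\simeq j$, and $r_{ij}=\frac73$ otherwise.

A set of pairwise unrelated indices has at most four elements, since each index occupies two of the nine bases. By the theorem of Motzkin and Straus (1965), $\sum_{i\simeq j}y_iy_j\ge\frac14$ on the standard simplex. Hence $y^\top ry\le\frac73-\frac43\cdot\frac14=2$ there, and $(2-r_{ij})$ is copositive.

(i) Every game of type $r$ with $n=1$ has a strong solution. Indeed, let $v$ be a balanced increasing path of size one. Put $u=\sum_iv_i$ and $w=v^\top rv/u^2\le2$. Then
$$\sum_i\frac{v_i'}{(rv)_i}\ge\sum_iv_i'\Big(\frac1u-\frac{(rv)_i}{4u^2}\Big)=\Big(1-\frac w4\Big)\frac{u'}u-\frac{w'}8\ge\frac{u'}{2u}-\frac{w'}8 .$$
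Since $w$ has the same value at both ends of the path, integration gives (2.1). Steps (I)–(III) of the proof of Theorem 3.1 use (2.1) only for paths of size $n$, so they apply.

(ii) Some game of type $r$ with $n=4$ and constant coefficients has no strong solution. Indeed, the matrices $E_i=\frac29z_iz_i^\top$ sum to $I$, and
$$(rE)_iE_i=\Big(\frac73-\frac43\cdot\frac29\Big)E_i=\frac{55}{27}E_i .$$
Thus Lemma 3.1 applies for every $T\ge729/55$.
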